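# A Short Proof that QuickCorners Finds the Maximum Rectangle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing a similarity join from labeled record pairs amounts to finding a rectangle, defined by at most $d$ thresholds, that contains no negative example and as many positive examples as possible. The main theorem of Chaudhuri, Chen, Ganti and Kaushik states that their QuickCorners algorithm terminates and finds such a rectangle. (As written, the algorithm may return only the value 0 when no positive example can be covered.) We give a self-contained proof in which optimality follows from inspecting a single recursive call. The proof holds for every choice of pivots and needs no decomposition of the search space. With a different pivot, it also gives an exact algorithm when a prescribed number of negative examples is tolerated.

## 1. INTRODUCTION

Record matching programs often declare two records to be a match when several similarity scores all exceed their thresholds. For example, a program may require a name similarity above 0.9 and an address similarity above 0.8. If each record pair is represented by its vector of scores, such a rule selects a rectangle. Chaudhuri et al. [1] introduced the QuickCorners algorithm to find the best rectangle from examples. Its correctness [1, Theorem 2] is the basis of their method for designing record matching queries.

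**Challenges:** The argument in [1] tracks the region in which a solution may still lie. Each step discards part of that region and covers the remainder by overlapping subregions. A complete proof on these lines must show that the discarded part holds no solution, verify the covering on the boundaries, and combine the optima of the subregions by induction.

We instead fix one competing rectangle and look at the *last call whose thresholds are all at most those of the competitor*. That call can neither fail nor branch, so it finds a rectangle at least as good.

This paper makes two contributions.

1. We prove the theorem for all dimensions, all bounds $d$ and all pivot choices, allowing ties and repeated points (Theorem 1).
2. When some negative examples are tolerated, the algorithm of [1] can miss the optimum. We change its pivot so that the same proof applies (Theorem 3).

Section 2 credits earlier work and Section 3 fixes notation. Section 4 gives the proofs, including, for completeness, a reduction for the NP-hardness theorem of [1]. Section 5 compares the old and new arguments, and Section 6 concludes.

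## 2. RELATED WORK

The algorithm and the theorem are due to Chaudhuri et al. [1]. Their Section 4.2 contains the only earlier argument for this theorem that we know of. Eckstein et al. [3] had previously given a branch-and-bound algorithm and an NP-hardness proof for boxes bounded on both sides.

The same branching step occurs in multi-objective optimization, in work of Przybylski et al. [7]. Klamroth et al. [5, Proposition 3.1] justify it by a decomposition of the search region and an induction. Makhija [6, Theorem 4.4] proves a related query synthesis algorithm correct by induction along a path to an optimum. There, the reachability of every candidate is part of the definition of the search space.

The idea behind our proof comes from search trees for hitting sets and vertex covers [2, 8]. If a partial solution lies inside a fixed solution, then so does one of its extensions. This observation is standard and is not ours. We apply it to threshold vectors, in an extremal form.

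## 3. PROBLEM DEFINITION

Let $0\le d\le D$ be integers, with $D\ge1$. Let $\Delta^+$ and $\Delta^-$ be finite multisets of *positive* and *negative* points in $[0,1]^D$. Each point lists the $D$ similarity scores of an example pair. Fix $\epsilon>0$; the threshold $-\epsilon$ stands for an absent predicate.

*Definition 1.* A *corner* is a vector $C$ whose $D$ coordinates are each non-negative or equal to $-\epsilon$. Its rectangle is
$$urect(C)=\{x : x[i]>C[i]\text{ for all } i\}.$$
Its *dimension* $\dim(C)$ is the number of its non-negative coordinates. Its *coverage* $\mathrm{cov}(C)$ is the number of positive points in $urect(C)$.

*Definition 2. (Maximum rectangle problem)* A corner $C$ is *feasible* if $\dim(C)\le d$ and $urect(C)$ contains no negative point. The goal is to find a feasible corner of maximum coverage.

Thus "$d$-dimensional" means that at most $d$ predicates are used, as in Section 3.2 and the pseudocode of [1]. We write $C\le\alpha$ if $C[i]\le\alpha[i]$ for all $i$.

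## 4. ALGORITHMS

### 4.1 Maximum Rectangle

Figure 1 shows the algorithm. The initial call has $C=[-\epsilon,\dots,-\epsilon]$.

```
QuickCorners(C)
(1) if dim(C) > d, return (0, null)
(2) if urect(C) has no negative point, return (cov(C), C)
(3) choose a negative point p in urect(C)        /* the pivot */
(4) (v*, C*) = (0, null)
(5) for i = 1, ..., D
        C_i = C with coordinate i replaced by p[i]
        (v, C') = QuickCorners(C_i)
        if v > v*, set (v*, C*) = (v, C')
(6) return (v*, C*)
```
**Figure 1: QuickCorners with an arbitrary pivot**

In [1], $\dim(C)$ is kept in a counter, the pivot is random, and lines (2) and (3) consult only the *skyline*, the coordinatewise maximal negative points. Every negative point is at most some skyline point, so this restriction does not change the test in line (2). Hence every run of the original procedure is a run of Figure 1.

**THEOREM 1.** *For every choice of pivots, QuickCorners terminates. If some feasible corner covers a positive point, it returns a feasible corner of maximum coverage, together with that coverage. Otherwise it returns the value 0.*

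**PROOF.** Each recursive call strictly raises one coordinate to the corresponding coordinate of a negative point. The recursion therefore has depth at most $D|\Delta^-|$, and the run is finite.

The corners returned in line (2) are feasible, and lines (4)–(6) only pass a maximum upward. So it suffices to show that, for each feasible $\alpha$, some call returns a value of at least $\mathrm{cov}(\alpha)$ in line (2).

Among the calls with $C\le\alpha$, which include the initial call, take the one that starts last.

- It does not stop in line (1), because $C\le\alpha$ gives $\dim(C)\le\dim(\alpha)\le d$.
- It does not reach line (3). Its pivot $p$ would lie outside $urect(\alpha)$, so $p[i]\le\alpha[i]$ for some $i$, and the call on $C_i\le\alpha$ would start later.

It therefore returns $\mathrm{cov}(C)$ in line (2). Since $urect(C)\supseteq urect(\alpha)$, this is at least $\mathrm{cov}(\alpha)$. $\square$

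*Zero coverage:* The last case of the theorem reflects the pseudocode of [1], which prefers null to a rectangle covering no positive point. If the default $(0,\text{null})$ in lines (1) and (4) is changed to $(-1,\text{null})$, the same proof gives an optimal corner whenever a feasible corner exists.

*Pruning:* An optional optimization in [1] abandons a call when $\mathrm{cov}(C)$ is less than a value $v$ already returned in line (2). The theorem still holds: if the call chosen in the proof is abandoned, then $v>\mathrm{cov}(C)\ge\mathrm{cov}(\alpha)$, which is all we needed.

### 4.2 Unions of Rectangles

When no negative example is tolerated, the *operator tree design problem* asks for at most $K$ feasible corners whose rectangles together contain the most positive points. Its hardness is stated in [1, Theorem 3], with set coverage given as the intuition. We supply the routine reduction.

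**THEOREM 2.** *With $D$ and $K$ part of the input, operator tree design is NP-hard, even if $d=1$ and no negative example is tolerated.*

**PROOF.** It is NP-complete to decide whether at most $K$ of the sets $E_1,\dots,E_D$ cover $U=\bigcup_i E_i$ [4]. Make the origin the only negative point. For each $u\in U$, create a positive point whose $i$th coordinate is 1 if $u\in E_i$ and 0 otherwise. These scores arise from records: store each vector as a record, and compare it with an all-ones record by equality on each column.

For $d=1$, a feasible corner has exactly one non-negative coordinate $i$, since its rectangle excludes the origin. It covers only elements of $E_i$, and the threshold 0 is feasible and covers all of them. So $K$ feasible rectangles can cover all positive points exactly when $K$ sets can cover $U$. $\square$

### 4.3 $\beta$-neg Rectangles

Let $0\le\beta<1$ and $B=\lfloor\beta|\Delta^-|\rfloor$. In this subsection, call a corner *feasible* if its dimension is at most $d$ and its rectangle contains at most $B$ negative points, counted with multiplicity.

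Chaudhuri et al. relax line (2) accordingly and note that the result may be suboptimal. For example, take $D=d=B=1$, negative points 0.2 and 0.8, and the positive point 0.5. The skyline pivot 0.8 jumps past the optimal corner 0.2. We therefore change the pivot as well.

```
(2') if urect(C) has at most B negative points, return (cov(C), C)
(3') choose B+1 negative points in urect(C);
     let p be their coordinatewise minimum
```

**THEOREM 3.** *With lines (2') and (3') in place of (2) and (3), the conclusions of Theorem 1 hold for this notion of feasibility.*

**PROOF.** The proof of Theorem 1 uses two facts about the pivot. First, each $p[i]$ exceeds $C[i]$ and is the $i$th coordinate of a negative point. This holds because each minimum is attained by a chosen point. Second, $p\notin urect(\alpha)$ for every feasible $\alpha$. This holds because otherwise $urect(\alpha)$ would contain all $B+1$ chosen points. The rest of the proof is unchanged. $\square$

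## 5. DISCUSSION

The proof of Theorem 1 dispenses with three parts of the argument by regions.

**Elimination:** Property 1 of [1] rules out the corners in $lrect(p)$, the set of points strictly below $p$ in every coordinate. We use neither this property nor lower rectangles.

**Decomposition:** The earlier argument relies on the identity
$$urect(C)\setminus lrect(p)=\bigcup_i urect(C_i).$$
With the strict inequalities of [1], this fails on the boundary, since $p$ belongs to the left side and not to the right. The boundary matters, because the new corners $C_i$ lie on the boundaries of their own regions. The identity can be repaired by working with closed regions of corners. Our proof uses only the inequality $p[i]\le\alpha[i]$ for one index $i$, so ties need no separate treatment.

**Subproblem optima:** An induction over regions shows that every call solves its own constrained optimization problem. We define no subproblems and compare only one call with $\alpha$.

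The saving is modest, since the original argument is already elementary. Choosing a last call is the extremal form of following one branch, and we claim no new proof technique. We also make no claim that the algorithms run in polynomial time.

## 6. CONCLUSION

QuickCorners is correct because the last call below a feasible corner must itself have a feasible corner. This needs only a pivot that makes progress and lies in no feasible rectangle. A negative point in the current rectangle is such a pivot when no errors are tolerated, and the minimum of $B+1$ such points is one when $B$ errors are tolerated.
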